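# Composite Safety and Connectivity Certificates in the Plane: Finite Acceleration Suffices for Every Connected Graph Exactly When $D_c/D_s$ Is Transcendental

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ames and Egerstedt certify collision avoidance and connectivity for planar double integrator robots with a product of pairwise braking barrier functions. This paper asks whether the certificate is sound when the actuators may be stronger, by any finite amount, than the barrier functions assume. Under a speed limit, the answer depends on the ratio $\rho=D_c/D_s>1$ of the connectivity distance to the safety distance. If $\rho$ is transcendental, then for every connected required graph some Lipschitz feedback enforces the certificate with bounded acceleration. If $\rho$ is algebraic, there is a required tree for which no finite bound suffices, whatever controller is used. For the same tree, ratios at a small distance $\varepsilon$ from $\rho$ need acceleration at least of order $\varepsilon^{-1/2}$. If the $N$ robots may instead switch among all spanning trees, acceleration of order $N$ is necessary and sufficient at every fixed ratio.

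## I. INTRODUCTION

Teams of mobile robots are commonly required to keep a safety distance $D_s$ from one another, while designated pairs stay within a connectivity distance $D_c$. In [1], each pairwise requirement is encoded by a braking barrier function of the type introduced in [2], and these functions are multiplied into one certificate. Each factor assumes that its two robots can spend their full acceleration on each other. It is therefore natural to give the actuators a reserve, and to ask whether some finite reserve always makes the certificate sound.

Compositions of barrier functions have since been developed in nonsmooth and smooth forms [3], [4], and the compatibility of several barrier constraints was studied in [5]–[7]. The closest result is due to Wu et al. [8]. They show that positive pairwise braking barriers can leave a collision unavoidable, and that a long enough chain of robots defeats any fixed reserve. Their obstruction involves collision constraints only, and it does not rule out a reserve chosen for the given team.

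The obstruction found here comes from the interaction of the two kinds of constraints. The validity lemma in [1, Sec. IV-A] passes from $DWD^Tp=0$ to $W^{1/2}D^Tp=0$, where $D$ is an incidence matrix and $W$ is diagonal. This step fails when $W$ has both signs. The first equation then describes a tensegrity in equilibrium, with connectivity constraints as cables and safety constraints as struts.

Such equilibria are familiar in discrete geometry. They are the critical points of hard sphere configuration spaces [9], and they are absent from disk packings with generic radii [10]. Their quadratic energy [11] will be used below. Universality theorems are known for rigid unit distance graphs [12], noncrossing linkages [13], and stressable graphs [14]. Those constructions use edges of unrestricted length, or bars that carry both tension and compression. In a robot team, only the length $D_c$ carries tension, only the length $D_s$ carries compression, and the robots cannot overlap.

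This paper makes two contributions. First, it proves that a finite reserve exists for every connected required graph if and only if $D_c/D_s$ is transcendental. The main step is a universality theorem under the three restrictions just listed. Second, it proves that when all spanning trees are allowed, as in the OR composition of [1], the required acceleration is of order $N$ at every fixed ratio.

Section II formulates the problem, and Section III constructs a controller when no equilibrium exists. Section IV builds an equilibrium at every algebraic ratio. Section V derives the results for fixed and dynamical graphs. Section VI examines the distances used in the experiments of [1], and Section VII concludes.

## II. COMPOSITE BARRIER FUNCTIONS WITH BOUNDED ACCELERATION

Consider $N\ge2$ robots with dynamics $\dot p_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^2$. Choose units such that $D_s=1$ and $D_c=\rho>1$. A braking parameter $\alpha>0$ and a speed limit $\beta>0$ are fixed throughout.

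Let $G$ be a connected required graph, and write $d_{ij}=\|p_i-p_j\|$. Every pair has a *safety constraint* with gap $d_{ij}-1$. Every edge of $G$ has a *connectivity constraint* with gap $\rho-d_{ij}$. Denote all these gaps by $g_c(p)$, $c\in\mathcal I$. The barrier functions of [1] are

$$h_c=2\sqrt{\alpha g_c}+\dot g_c,\qquad B=\prod_{c\in\mathcal I}\max\{h_c,0\},$$

where $\dot g_c=\nabla g_c\cdot v$. The feasible configurations and the certified states are

$$\mathcal P(G,\rho)=\{p: g_c\ge0\ \forall c\},$$

$$\mathcal T(G,\rho)=\{(p,v): g_c>0,\ h_c>0\ \forall c,\ \|v_i\|\le\beta\ \forall i\}.$$

*Definition 2.1*: The function $B$ is *enforceable with bound $A$* if there are $\gamma>0$ and a Lipschitz feedback that renders $\mathcal T$ forward invariant and satisfies $\|u_i\|\le A$ and $\dot B\ge-\gamma B$ on $\mathcal T$.

*Definition 2.2*: The *required acceleration* $A^*(G,\rho)\in[0,\infty]$ is the infimum of all $A$ such that, from each state in $\mathcal T$, some measurable input with $\|u_i\|\le A$ keeps $p(t)\in\mathcal P$ for all $t\ge0$.

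Enforceability with bound $A$ implies $A^*\le A$. Definition 2.2 allows the robots to leave $\mathcal T$ and to exceed the speed limit, so a lower bound on $A^*$ applies to every controller.

Note that a trajectory respecting the speed limit can leave $\mathcal T$ only when some $h_c$ reaches zero. Indeed, at the first zero of $g_c$ we have $h_c=\dot g_c\le0$.

Both controllers in this paper rest on the following estimate. Put $M=2\alpha+4\beta^2$.

**Lemma 2.1.** *Let $u=Mw-kv$, where $k>0$, $\|w_i\|\le W$ and $k\beta\ge MW$. Then the speed limit is preserved, and on $\mathcal T$ we have $\|u_i\|\le2k\beta$ and*

$$\dot h_c+kh_c\ \ge\ M(\nabla g_c\cdot w-1)+2k\sqrt{\alpha g_c}. \tag{1}$$

*The first term on the right is at least $-M(1+2W)$.*

*Proof.* Differentiation gives

$$\dot h_c=\sqrt{\alpha/g_c}\,\dot g_c+v^T\nabla^2g_c\,v+M\nabla g_c\cdot w-k\dot g_c .$$

The first term exceeds $-2\alpha$ because $h_c>0$. The second is at least $-\|v_i-v_j\|^2/d_{ij}\ge-4\beta^2$. The last equals $-kh_c+2k\sqrt{\alpha g_c}$. This proves (1). The other claims follow from $|\nabla g_c\cdot w|\le2W$, $\|u_i\|\le MW+k\beta$ and $v_i\cdot u_i\le\|v_i\|(MW-k\|v_i\|)$. ∎

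## III. ENFORCEABILITY IN THE ABSENCE OF JAMS

By (1), braking takes care of gaps that are bounded away from zero. This section finds a direction $w$ that opens all the remaining gaps at once.

*Definition 3.1*: A *jam* is a configuration $p\in\mathcal P(G,\rho)$ with weights $\omega_c\ge0$, not all zero, such that

$$\omega_cg_c(p)=0\quad\forall c,\qquad \sum_c\omega_c\nabla g_c(p)=0. \tag{2}$$

Let $\Sigma(G)$ be the set of ratios $\rho>1$ at which $G$ has a jam.

**Lemma 3.1.** *$\Sigma(G)$ is a finite set of algebraic numbers.*

*Proof.* Fix a nonempty $J\subseteq\mathcal I$. Let $Z_J$ be the set of jams $(p,\rho,\omega)$ whose weights have support $J$. It is semialgebraic and defined over $\mathbb Q$. If $Z_J$ is nonempty, then $J$ contains a connectivity constraint, since $\nabla g_c\cdot p>0$ for every safety constraint.

Along a differentiable path in $Z_J$, (2) gives

$$0=\sum_{c\in J}\omega_c\frac{d}{dt}g_c=\dot\rho\sum_{c\in J\text{ connectivity}}\omega_c,$$

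so $\dot\rho=0$. A semialgebraic set has finitely many components, each connected by continuous paths that are differentiable off a finite set [15, Ch. 2]. Hence $\rho$ takes finitely many values on $Z_J$. By the Tarski–Seidenberg theorem, this finite set is semialgebraic over $\mathbb Q$, so its elements are algebraic. ∎

**Theorem 3.2.** *If $G$ is connected and $\rho\notin\Sigma(G)$, then $B$ is enforceable with a finite bound.*

*Proof.* We patch local directions together, as in [9, Lemma 3.3]. Let $p\in\mathcal P$. There is no jam at $p$, so the origin is outside the convex hull of the gradients of the vanishing gaps. Thus some $w^p$ satisfies $\nabla g_c(p)\cdot w^p>1$ whenever $g_c(p)=0$. Consequently there are $\epsilon_p>0$ and a translation invariant neighborhood of $p$ on which each $c$ satisfies $\nabla g_c\cdot w^p>1$ or $g_c>\epsilon_p$.

Since $G$ is connected, $\mathcal P$ is compact modulo translations. A finite subcover and a partition of unity give $\epsilon,W>0$ and a Lipschitz field $w(p)$ with $\|w_i\|\le W$ such that, on $\mathcal P$,

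$$g_c\le\epsilon\ \Longrightarrow\ \nabla g_c\cdot w\ge1.$$

Apply $u=Mw(p)-kv$ with

$$k=\max\left\{\frac{MW}{\beta},\ \frac{M(1+2W)}{2\sqrt{\alpha\epsilon}}\right\}.$$

By (1), $\dot h_c\ge-kh_c$ for every $c$. No $h_c$ can reach zero, so $\mathcal T$ is forward invariant. Moreover $\dot B\ge-|\mathcal I|kB$ and $\|u_i\|\le2k\beta$. ∎

## IV. COMPOSITION OF CABLES AND STRUTS

In this section $\rho>1$ is algebraic and $K=\mathbb Q(\rho)$. A straight row of robots can carry tension over a multiple of $\rho$, or compression over an integer length. We compose such rows until tension and compression are carried over the same length.

### A. Trusses and Links

Put $\phi=\arccos\left(1-\frac1{2\rho}\right)$, and note that $\phi<60^\circ$.

*Definition 4.1*: A *skeleton* is a finite connected graph, drawn in the plane with straight noncrossing edges labeled *cable* or *strut*, such that:

1. the cables form a forest;
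2. two struts at a common vertex make an angle greater than $60^\circ$;
3. any other two edges at a common vertex make an angle greater than $\phi$.

It is a *truss* if its cable lengths lie in $\rho\mathbb Q$ and its strut lengths lie in $\mathbb Q$.

A *stress* assigns numbers $s_{ij}>0$ to cables and $s_{ij}<0$ to struts. The tension of an edge is $s_{ij}d_{ij}$. The stress is *balanced* at vertex $i$ if $\sum_js_{ij}(p_j-p_i)=0$.

*Definition 4.2*: A *cable link* of length $\ell$ is a truss with two terminal vertices at distance $\ell$, and a stress balanced at all other vertices. Each terminal must meet exactly one edge, which is a cable lying on the segment between the terminals. A *strut link* is defined in the same way, with struts at the terminals. A link is *$\eta$-thin* if it lies in the rhombus that has this segment as a diagonal and half-angle $\eta$ at the terminals.

Let $L^+$ be the set of positive $\ell\in K$ for which $\eta$-thin cable links of length $\ell$ exist for arbitrarily small $\eta$. Define $L^-$ likewise for strut links. Single edges show that

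$$\ell^+:=\rho\in L^+,\qquad \ell^-:=1\in L^-.$$

Scaling links, and joining them end to end, shows that each set is closed under positive rational multiples and addition.

Internal forces sum to zero, so a link acts on its terminals as a single edge of its type does. This gives a *substitution rule*. Suppose that a stressed skeleton has cable lengths in $L^+$ and strut lengths in $L^-$. Replace each edge by a sufficiently thin link of the same type, length and tension. The links meet only at common terminals, where angles and forces are unchanged. A cycle of cables would lie within one link or induce a cycle of cables in the skeleton, so there is none. The result is a truss whose stress is balanced at all new vertices.

We also need the usual stress on a wheel. Inscribe a polygon in a circle, with all central angles $\theta_e<180^\circ$, and join its vertices to the center. Give rim edge $e$ the tension $1/\cos(\theta_e/2)$. Give the spoke between $e$ and $e'$ the tension $-\tan(\theta_e/2)-\tan(\theta_{e'}/2)$. Tangential and radial forces cancel at each rim vertex. The center is then balanced as well, because all forces sum to zero. The signs may also be reversed.

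**Lemma 4.1.** *There is $\delta>0$ such that, if $a\in L^\pm$, $b\in L^\mp$ and $1<b/a<1+\delta$, then*

$$3b-\frac{b^3}{a^2}+r\ell^\pm\in L^\pm\quad\text{for every rational }r>0. \tag{3}$$

*Proof.* Let $\theta=2\arcsin(b/2a)$. Choose $\delta$ so small that $60^\circ<\theta<90^\circ$ and $90^\circ-\theta/2>\phi$.

Take a wheel of radius $a$ with rim vertices $X_0,\dots,X_3$ and central angles $\theta,\theta,\theta,360^\circ-3\theta$. Give the spokes the type of $a$ and the rim the type of $b$, and use the wheel stress. Three rim edges have length $b$. The fourth has length

$$|X_0X_3|=2a\sin(3\theta/2)=3b-b^3/a^2.$$

Delete this edge and call the remainder a *fan*. The rim is a trapezoid with acute angles $\theta$ at $X_0$ and $X_3$, and it contains the center. Hence the fan lies between the perpendiculars to $X_0X_3$ at its endpoints.

Place $n\ge2$ copies of the fan, scaled by $1/n$, with their deleted edges along one line. Join consecutive copies by edges on that line, and add one such edge at each end. These connectors have the type of $a$. The two outer connectors have length $r\ell^\pm/3$, and the inner ones have length $r\ell^\pm/(3(n-1))$. A connector is opposite to the deleted edge in both direction and type, so it can supply exactly the missing force.

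The only angles not exceeding $60^\circ$ lie between a spoke and a rim edge. These edges have different types, and their angle is $90^\circ-\theta/2>\phi$. The cables form a forest for either choice of types. We therefore have a skeleton of the length in (3), balanced except at its two ends.

The fans have height $O(1/n)$ and stay a fixed distance from both ends. For large $n$ they lie in the interior of any prescribed rhombus of Definition 4.2. Substituting sufficiently thin links for the fan edges completes the proof. ∎

### B. Matching the Two Lengths

The geometry permits (3) only when $b/a$ is close to $1$. It places no such restriction on the algebraic conjugates of $b/a$, and we exploit this freedom. Define

$$f(a,b)=\tfrac12\left(3b-b^3/a^2\right).$$

Recall that the recession cone of a closed convex set $S$ in a finite dimensional space consists of the vectors $e$ with $S+e\subseteq S$. It is a convex cone, and it is nonzero exactly when $S$ is unbounded. It contains every limit of $t_ny_n$ with $y_n\in S$ and $t_n\downarrow0$.

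**Lemma 4.2.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $U^+,U^-\subseteq\mathbb F$ be nonempty, open and convex. Suppose that, for both choices of sign, $f(a,b)\in\overline{U^\pm}$ whenever $0\ne a\in U^\pm$ and $b\in U^\mp$. Then $U^+=U^-=\mathbb F$.*

*Proof.* Suppose first that both sets are bounded. By symmetry, assume $R:=\sup_{U^+}|a|\le\sup_{U^-}|b|$. For $b\ne0$, the map $f(\cdot,b)$ has a pole at zero, so $0\notin U^+$. By convexity, $U^+$ contains no pair $\pm a$. Thus $f(\cdot,b)$ is injective on $U^+$, with derivative $(b/a)^3$. Writing $\mu=\dim_{\mathbb R}\mathbb F$, we obtain

$$\int_{U^+}|b/a|^{3\mu}\,da=\operatorname{vol}f(U^+,b)\le\operatorname{vol}U^+ .$$

Letting $|b|$ tend to its supremum gives a contradiction, since $|a|<R$ on the open set $U^+$.

So one set is unbounded, say $U^+$. Let $C^\pm$ be the recession cones of the closures. For $a\in U^+$, $0\ne e\in C^+$ and $0\ne b\in U^-$, as $t\to\infty$,

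$$2t^{-3}f(b,a+te)\to-e^3/b^2,\qquad f(a+te,b)\to\tfrac32b.$$

The first limit gives $-e^3/b^2\in C^-$, so $U^-$ is unbounded too. The second gives $\frac32U^-\subseteq\overline{U^+}$, so $C^-\subseteq C^+$. By symmetry, $C^+=C^-=:C$.

The cone $C$ is thus nonzero and invariant under $e\mapsto-e^3/b^2$. Over $\mathbb R$, it contains both signs. Over $\mathbb C$, varying $b$ shows that $C$ contains a sector of positive angle. For fixed $b$, the map triples the angle of a sector, and this can be repeated. In both cases $C=\mathbb F$. ∎

**Lemma 4.3.** *$1\in L^+$.*

*Proof.* This is immediate for rational $\rho$, so assume $K\ne\mathbb Q$.

We first show that the rational spans $V^\pm$ of $L^\pm$ equal $K$. Given $a\in L^\pm$ and $b\in L^\mp$, (3) shows that $3qb-q^3b^3/a^2\in V^\pm$ for all rational $q$ in an interval. Two values of $q$ give $b\in V^\pm$ and $b^3/a^2\in V^\pm$. Hence $V^+=V^-=:V$, and taking $a=1$ gives $b^3\in V$ for all $b\in L^+$.

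In particular, $(b+q\rho)^3\in V$ for all $b\in L^+$ and all positive rational $q$. The coefficient of $q^2$ gives $b\rho^2\in V$, so $\rho^2V\subseteq V$. Since $1,\rho\in V$, we get $V=K$.

Next take the Minkowski embedding

$$\iota:K\to\mathbb R\times Y,\qquad Y=\mathbb F_1\times\dots\times\mathbb F_n.$$

Its first coordinate is the given inclusion $K\subset\mathbb R$. The others are the remaining real embeddings and one embedding from each complex conjugate pair. It respects the field operations coordinatewise, and it sends a rational basis of $K$ to a real basis of $\mathbb R\times Y$.

The closures $\Lambda^\pm$ of $\iota(L^\pm)$ are therefore convex cones with nonempty interior and nonnegative first coordinate. Their slices

$$S^\pm=\{y\in Y:(1,y)\in\Lambda^\pm\}$$

are closed and convex, with nonempty interior. With $f$ applied coordinatewise, we claim that

$$f(a,b)\in S^\pm\quad\text{if }a\in S^\pm\text{ has no zero coordinate and }b\in S^\mp. \tag{4}$$

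To see this, approximate $(1,a)$ by $\iota(a')$ and $(1,b)$ by $\iota(b')$, with $a'\in L^\pm$ and $b'\in L^\mp$. Multiply $b'$ by a rational tending to $1$ so that $1<b'/a'<1+\delta$. Apply (3) with $r\to0$. In the limit, $(2,2f(a,b))\in\Lambda^\pm$, which proves (4).

Fix a coordinate $j$, and project the interiors of $S^\pm$ to $\mathbb F_j$. Each point of a projection has an interior preimage whose other coordinates are nonzero. By (4), the projections satisfy the hypothesis of Lemma 4.2. Both therefore equal $\mathbb F_j$.

We can thus choose an interior point $a$ of $S^+$ whose only zero coordinate is $a_j$. For any $z\in\mathbb F_j$, we can also choose $b\in S^-$ with $b_j^3=-z$. Let $\mathbf e_j$ be the $j$th coordinate vector. As $t\downarrow0$,

$$2t^2f(a+t\mathbf e_j,b)\to z\mathbf e_j .$$

By (4), $z\mathbf e_j$ lies in the recession cone of $S^+$. Since $j$ and $z$ were arbitrary, $S^+=Y$.

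It follows that $\iota(1)$ is interior to $\Lambda^+$. It therefore lies inside a full dimensional simplex with vertices in the dense subset $\iota(L^+)$. All these points have rational coordinates in a basis of $K$, so the barycentric coordinates are positive rationals. Hence $1\in L^+$. ∎

**Theorem 4.4.** *For every algebraic $\rho>1$, there is a truss that contains a cable and has a stress balanced at every vertex.*

*Proof.* Take the regular hexagonal wheel of side $1$, with cables as spokes and struts on the rim. Its struts meet at $120^\circ$, and all other angles are at least $60^\circ>\phi$. It is therefore a skeleton, and the wheel stress is balanced everywhere. Since $1\in L^+\cap L^-$, the substitution rule applies. ∎

## V. REQUIRED ACCELERATION FOR TEAMS OF MOBILE ROBOTS

### A. Fixed Connectivity Graphs

We now place robots along the truss, give every constraint a little slack, and let one robot move across a cable.

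**Lemma 5.1.** *Let $\rho_0>1$ be algebraic. There are trees $G$ with arbitrarily many vertices, each with constants $\kappa,\eta_0>0$, such that $A^*(G,\rho_0)=\infty$ and*

$$A^*(G,\rho)\ge\kappa|\rho-\rho_0|^{-1/2}\quad\text{for }0<|\rho-\rho_0|\le\eta_0. \tag{5}$$

*Proof.* Scale the truss of Theorem 4.4 for $\rho_0$ by a suitable integer, which may be arbitrarily large. We may then assume that strut lengths are even integers, cable lengths are even multiples of $\rho_0$, and disjoint edges are more than $1$ apart. Place robots at spacing $1$ along each strut and at spacing $\rho_0$ along each cable, including the endpoints. Call this configuration $p^*$.

All distances exceed $1$, except between consecutive robots on a strut. This needs checking only for robots on two edges that meet at an angle $\psi$, at distances $x,y\ge1$ from the common vertex. Their squared distance is at least $2xy(1-\cos\psi)$. For two struts this exceeds $1$ because $\psi>60^\circ$. Otherwise it exceeds $1$ because $xy\ge\rho_0$ and $\psi>\phi$.

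Consecutive pairs on cables form a forest. Extend it to a spanning tree $G$ using consecutive pairs on struts.

Give each consecutive pair the tension of its edge. This yields a balanced stress $s$, with energy [11]

$$\mathcal E(p)=\sum s_{ij}\|p_i-p_j\|^2.$$

Balance means that $p^*$ is in the kernel of this quadratic form. Thus $\mathcal E(p^*)=0$ and $\mathcal E(p^*+\xi)=\mathcal E(\xi)$ for all $\xi$.

Let $\eta>0$ be small and $|\rho-\rho_0|\le\eta$. The constants $C_i$ below are independent of $\eta$ and $\rho$. By the signs of $s$, every $p\in\mathcal P(G,\rho)$ satisfies

$$\mathcal E(p)=\mathcal E(p)-\mathcal E(p^*)\le(\rho^2-\rho_0^2)\sum_{s_{ij}>0}s_{ij}\le C_1\eta. \tag{6}$$

To define $p(0)$, first scale $p^*$ by $1-\eta$. Then bend each strut at its midpoint into two straight halves with spacing $1+\eta$, keeping its endpoints fixed. For a strut of original length $n$, the midpoint moves sideways by $n\sqrt\eta$. Hence $\|p(0)-p^*\|=O(\sqrt\eta)$.

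The cables remain straight, with spacing $\rho_0(1-\eta)<\rho$. The strut spacing lies in $(1,\rho)$, and all other distances stay bounded away from $1$. So every gap is positive.

Let $o$ be the robot at the midpoint of one cable. Give it a velocity of magnitude $\nu$ perpendicular to that cable, and leave the other robots at rest. The two connectivity constraints of $o$ have $\dot g_c=0$, and its safety gaps are bounded below independently of $\eta$. For a small fixed $\nu\in(0,\beta]$, the state therefore lies in $\mathcal T(G,\rho)$. Both stressed pairs at $o$ are cables, so $E_0:=\mathcal E(v(0))$ is positive and independent of $\eta$.

Fix $\lambda>0$ and apply any input with $\|u_i\|\le\lambda^{-2}\eta^{-1/2}$. At time $t=\lambda\sqrt\eta$, the input has displaced each robot by at most $\sqrt\eta/2$. Hence

$$p(t)=p^*+tv(0)+\xi,\qquad\|\xi\|\le C_2\sqrt\eta,$$

and so

$$\mathcal E(p(t))\ge\eta\,(E_0\lambda^2-C_3\lambda-C_3),$$

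with $C_2,C_3$ independent of $\lambda$. For a large fixed $\lambda$, this violates (6), so $p(t)\notin\mathcal P$.

Thus $A^*(G,\rho)\ge\lambda^{-2}\eta^{-1/2}$. Taking $\eta=|\rho-\rho_0|$ gives (5). For $\rho=\rho_0$, let $\eta\to0$. ∎

The main theorem follows.

**Theorem 5.2.** *For planar double integrator robots with any $\alpha,\beta>0$ and $\rho=D_c/D_s>1$, the following are equivalent.*

1. *$\rho$ is transcendental.*
2. *For every connected graph $G$, the function $B$ is enforceable with some finite bound, which may depend on $G$.*
3. *$A^*(G,\rho)<\infty$ for every tree $G$.*

*Proof.* Lemma 3.1 and Theorem 3.2 show that 1 implies 2. The definitions show that 2 implies 3. Lemma 5.1 shows that 3 implies 1. ∎

Transcendence alone gives no control over the size of the bound.

**Corollary 5.3.** *For any function $\Phi:\mathbb N\to\mathbb R$, there is a dense set of transcendental ratios $\rho>1$ at which $\Phi(N)<A^*(G,\rho)<\infty$ for trees $G$ with arbitrarily large numbers $N$ of vertices.*

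*Proof.* Let $O_n$ be the interior of the set of ratios at which some tree with $N\ge n$ vertices has $A^*>\Phi(N)$. By Lemma 5.1, $O_n$ contains every algebraic ratio, so it is open and dense in $(1,\infty)$. By Baire's theorem, $\bigcap_nO_n$ remains dense after the countably many algebraic numbers are removed. Finiteness follows from Theorem 5.2. ∎

### B. Dynamical Connectivity Graphs

The OR composition of [1] allows the team to maintain any graph from a given family. For the family of all spanning trees on $N$ robots, the certified set is

$$\tilde{\mathcal T}=\bigcup_{G\text{ tree}}\mathcal T(G,\rho).$$

**Theorem 5.4.** *For every $\rho>1$ there is $C=C(\alpha,\beta,\rho)$ such that, for every $N\ge2$, a centralized feedback that switches at a fixed period renders $\tilde{\mathcal T}$ forward invariant with $\|u_i\|\le CN$. Conversely, under a bound $A<(N-1)\alpha$, some state in $\tilde{\mathcal T}$ leads to a collision under every input.*

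*Proof.* Put $\Delta=\sqrt{\alpha(\rho-1)}$, $W=N\rho$, and

$$k=\max\left\{\frac{MW}{\beta},\frac{M(1+2W)}{\Delta}\right\},\qquad\tau=\min\left\{\frac1{2k},\frac{3(\rho-1)}{8\beta}\right\}.$$

For a pair with $1<d_{ij}<\rho$, write $h_{ij}$ and $\bar h_{ij}$ for its safety and connectivity barriers. Their velocity terms cancel in the sum, so

$$h_{ij}+\bar h_{ij}\ge2\Delta. \tag{7}$$

At the start of a period of length $\tau$, call a pair *strong* if $d_{ij}<\rho$ and $\bar h_{ij}\ge\Delta$. Take a maximal forest of strong pairs. Since the state is in $\tilde{\mathcal T}$, this forest extends to a spanning tree $G$ with the state in $\mathcal T(G,\rho)$.

Keep these choices during the period. Define the linear field $w(p)$ by $w_1=0$ and, on the edges of $G$,

$$w_i-w_j=\begin{cases}p_i-p_j,&\text{if the edge is strong},\\-(p_i-p_j),&\text{otherwise}.\end{cases}$$

Apply $u=Mw-kv$. While the state is in $\mathcal T(G,\rho)$, we have $\|w_i\|\le W$, so Lemma 2.1 applies and $\|u_i\|\le2k\beta\le CN$. The constraints fall into three classes.

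1. For the safety constraint of a strong pair, or the connectivity constraint of a tree edge that is not strong, $\nabla g_c\cdot w=d_{ij}\ge1$. By (1), $\dot h_c\ge-kh_c$.
2. For the safety constraint of a pair that starts with $d_{ij}\ge\rho$, the gap stays at least $(\rho-1)/4$ during the period. Then $2k\sqrt{\alpha g_c}\ge k\Delta$, and again $\dot h_c\ge-kh_c$.
3. Every other constraint starts with $h_c\ge\Delta$, by the definition of strong pairs or by (7). By (1), $\dot h_c\ge-k(h_c+\Delta)$. Hence $h_c\ge(2e^{-1/2}-1)\Delta>0$ during the period.

So the state remains in $\mathcal T(G,\rho)$ through the end of the period, and the construction can be repeated.

For the converse we use the chain of [8]. Choose $\alpha'$ with $A/(N-1)<\alpha'<\alpha$, and set

$$p_i=(i(1+g),0),\qquad v_i=(-2i\sqrt{\alpha'g},0).$$

For small $g>0$, this state is certified for the path graph. At time $\sqrt{g/\alpha'}$, the mean horizontal spacing of consecutive robots is at most

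$$1-g\left(1-\frac{A}{(N-1)\alpha'}\right).$$

All displacements are $O(g)$, so vertical motion adds only $O(g^2)$ to a distance. For small $g$, some consecutive pair is therefore closer than $1$. ∎

## VI. EXAMPLES

The experiments in [1] use four robots with $D_s=0.15$ m and $D_c=0.6$ m, so $\rho=4$.

### A. Four Robots

No graph has a jam when $\rho>N-1$. To see this, take $p\in\mathcal P$ and group the robots into components of the graph of pairs at distance $1$. Choose one robot in each component, and let $z_i$ be the position of the one chosen in the component of $i$. A pair at distance $\rho$ lies in two different components, so

$$(z_i-z_j)\cdot(p_i-p_j)\ge\rho^2-(N-2)\rho>0.$$

For small $\epsilon>0$, the direction $w_i=\epsilon p_i-z_i$ strictly opens every vanishing gap, which rules out (2). By Theorem 3.2, a finite reserve suffices at $\rho=4$ for every connected graph on four robots.

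### B. Fifty-Five Robots

At the same ratio, take a regular hexagon of side $1.2$ m. Place 48 robots along its boundary at spacing $0.15$ m, one at its center, and one at the midpoint of each spoke. This is the wheel of Theorem 4.4, with no substitution needed. The proof of Lemma 5.1 gives a required tree on these 55 robots with $A^*(G,4)=\infty$. For each acceleration bound, there is a certified state with only one robot moving from which a collision or the loss of a required edge is unavoidable.

## VII. CONCLUSION AND FUTURE WORK

For planar double integrators under a speed limit, the product certificate of [1] can be enforced with finite acceleration on every connected graph exactly when $D_c/D_s$ is transcendental. Near each algebraic ratio, the acceleration required by a suitable tree diverges. Allowing all spanning trees removes this dependence on arithmetic, and the requirement becomes linear in the team size.

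Two questions remain open. Lemma 4.3 gives no bound on the size of the smallest failing team in terms of the degree and height of $\rho$. Also, Theorem 5.4 proves invariance of the certified set, but it does not establish a barrier inequality for the sum of products that [1] uses to describe that set.
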